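# Sequential Selection of the Most Probable Best with an Optimal Rate Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking and selection under input uncertainty, the most probable best (MPB) among $k$ solutions is the one most likely to be optimal over $B$ candidate input parameters. Kim, Kim, and Song derive the large deviations rate of the probability of false selection for static sampling ratios, and give sequential algorithms whose ratios asymptotically maximize a lower bound on this rate. They leave open what rate a sequential procedure achieves. We determine the largest fraction of the exact optimal static rate that a procedure can guarantee at all mean configurations. Suppose the outputs are normal, their variances do not depend on the solution, and $k,B\to\infty$. For equally likely parameters, the fraction is $(32+o(1))/(kB)$. For distinct probabilities satisfying a mild spread condition, it is $(4+o(1))/(ks)$, where $s$ is the largest number of parameters with total probability at most $1/2$. One explicit procedure attains both values. The order $1/(kB)$ remains optimal for arbitrary known variances. In contrast, a procedure whose ratios approach the optimal static ratios, exact or relaxed, guarantees no positive fraction.

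## 1. Introduction

The input distributions of a simulation model are rarely known exactly, and different plausible inputs may favor different solutions. Kim, Kim, and Song (2022), henceforth KKS, address this by selecting the *most probable best* (MPB), the solution most likely to be optimal under a distribution on the input parameter. With $k$ solutions and $B$ parameter values, this is a nested ranking and selection (R&S) problem. An inner problem finds the optimum at each parameter, and the outer problem takes a weighted plurality vote among these optima.

Following Glynn and Juneja (2004), KKS compute the large deviations rate (LDR) of the probability of false selection (PFS) for static sampling ratios. They replace it by a tractable lower bound and prove that their sequential algorithm satisfies the optimality conditions for that bound in the limit (their Theorems 3 and 5). This guarantee concerns sampling ratios rather than the PFS, and its benchmark is a relaxation. In their Section 5, they identify a matching LDR for the sequential algorithm as the result one would ideally have, and leave it open.

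Several methods learn exact optimal ratios in other selection problems (Garivier and Kaufmann 2016, Chen and Ryzhov 2023, Qin and You 2023). However, learning the ratios does not control the PFS at a fixed budget. Wu and Zhou (2018) prove subexponential decay for some plug-in rules, and Li and Wan (2026) characterize when learning the ratios forces a zero LDR in classical R&S.

A second line of work asks what fraction of the optimal static LDR one procedure can guarantee at every configuration (Komiyama et al. 2022, Degenne 2023). For classical R&S with equal-variance normal outputs, the answer has order $1/\log k$. Successive Rejects attains this order (Audibert et al. 2010), and Degenne (2023) and Goldberger (2026) prove matching limits in the spirit of Carpentier and Locatelli (2016). Degenne also shows that equal allocation guarantees $1/K$ in any identification problem with $K$ sampling options, and that this can be optimal when testing whether all means exceed a threshold. For the MPB, his result gives the guarantee $1/(kB)$. To our knowledge, neither a better guarantee nor a matching limit was known.

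We find the optimal guarantee for the MPB, with its leading constant, against the exact static optimum. Our procedure has a proved LDR at every configuration. For equally likely parameters, its guarantee is asymptotically 32 times the known one, and no procedure does better. The cost of not knowing the means is therefore linear in $kB$, although it is logarithmic in $k$ for a single inner problem. We also show that the result hoped for by KKS fails for their algorithm by an unbounded factor.

Section 2 defines the problem. Section 3 states the main theorem and the limits on sequential procedures. Section 4 presents our procedure, and Section 5 concludes. All proofs are in the Electronic Companion.

## 2. Problem Definition

Index the parameters by $b=1,\dots,B$ so that their known probabilities satisfy $0<p_1\le\dots\le p_B$, and write $\pi(S)=\sum_{b\in S}p_b$. Replications of solution $i$ at parameter $b$ are $N(y_{ib},\lambda_{ib}^2)$ with known $\lambda_{ib}>0$. All replications are independent. The conditional optimum and the MPB are
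$$
i^b=\arg\min_i y_{ib},\qquad i^*=\arg\max_i\pi(\{b:i^b=i\}).
$$
Let $\Delta_{ib}=y_{ib}-y_{i^bb}$. As in KKS, we consider the set $\mathcal Y$ of configurations $y$ with distinct means at each parameter and a unique MPB. We call the variances *common* if $\lambda_{ib}$ does not depend on $i$. They may still depend on $b$.

A mapping $\sigma$ from parameters to solutions is *false* if $\pi(\sigma^{-1}(j))\ge\pi(\sigma^{-1}(i^*))$ for some $j\ne i^*$. For sampling ratios $\alpha=(\alpha_{ib})$ in the probability simplex, define
$$
\widetilde G_{ib}=\min_{x:\;x_i\le x_\ell\ \forall\ell}\ \sum_{\ell=1}^k\frac{\alpha_{\ell b}(x_\ell-y_{\ell b})^2}{2\lambda_{\ell b}^2},
\qquad
F(\alpha;y)=\min_{\sigma\text{ false}}\sum_{b=1}^B\widetilde G_{\sigma(b)b}. \tag{1}
$$
By Theorem 1 of KKS, $F(\alpha;y)$ is the LDR of the static rule that samples with ratios $\alpha$ and selects the sample MPB, with a tie counted as a false selection. The exact optimal static rate is
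$$
\Gamma(y)=\max_\alpha F(\alpha;y)\in(0,\infty).
$$
Keeping only the constraint $x_i\le x_{i^b}$ in (1) gives, for $i\ne i^b$,
$$
\widetilde G_{ib}\ \ge\ G_{ib}:=\frac{\Delta_{ib}^2}{2\left(\lambda_{ib}^2/\alpha_{ib}+\lambda_{i^bb}^2/\alpha_{i^bb}\right)}. \tag{2}
$$

A *procedure* receives a budget $n$, makes at most $n$ replications adaptively and possibly at random, and returns a solution. It does not know $y$. Its rate and its *guarantee* are
$$
\mathrm{LDR}(y)=\liminf_{n\to\infty}-\frac1n\log\mathrm{PFS}_n(y),
\qquad
\varphi=\inf_{y\in\mathcal Y}\frac{\mathrm{LDR}(y)}{\Gamma(y)}.
$$
Let $\varphi^*$ be the supremum of $\varphi$ over all procedures.

Two features of the probabilities enter the results:
$$
s=\max\{|S|:\pi(S)\le1/2\},\qquad r=\min\{u:p_1+\dots+p_u\ge2p_{s+1}\},
$$
with $r=\infty$ if no such $u$ exists. We always have $\lfloor B/2\rfloor\le s\le B-1$ and $r\ge2$. For equal probabilities and $B\ge 2$, $s=\lfloor B/2\rfloor$ and $r=2$.

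## 3. Asymptotic Analysis of Sequential Procedures

### 3.1. The Optimal Guarantee

The following theorem is our main result.

**Theorem 1 (Optimal guarantee).** *Consider any sequence of problems with $k\to\infty$, $B\to\infty$, and $r/B\to0$. If the variances are common, then*

*(i) for equal probabilities, $\displaystyle\varphi^*=\frac{32+o(1)}{kB}$;*

*(ii) for pairwise distinct probabilities, $\displaystyle\varphi^*=\frac{4+o(1)}{ks}$;*

*(iii) for any probabilities, $\displaystyle\frac{4-o(1)}{ks}\le\varphi^*\le\frac{16+o(1)}{ks}$.*

*Algorithm 2 in Section 4 attains the lower bound in each case. For arbitrary known variances, $1/(kB)\le\varphi^*\le(64+o(1))/(kB)$.*

No relation between the growth rates of $k$ and $B$ is required. The condition $r/B\to0$ holds if $p_B/p_1=o(B)$. It also holds almost surely if the probabilities are normalized i.i.d. positive weights with a finite mean. In that case the $(s+1)$st smallest weight stays bounded, while the sum of the smallest $\varepsilon B$ weights diverges for every $\varepsilon>0$. Some such condition is necessary, because the problem reduces to classical R&S when $p_B>1/2$.

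The upper bounds in Theorem 1 come from the following result for finite $k$ and $B$.

**Theorem 2.** *Let $k\ge4$ and $s\ge2r$.*

*(i) With common variances, $\displaystyle\varphi^*\le\frac{16}{(k-3)(s-r)}$.*

*(ii) With common variances and pairwise distinct probabilities, $\displaystyle\varphi^*\le\frac{4}{(k-3)(s-r)}$.*

*(iii) With arbitrary variances and $s-r>2$, $\displaystyle\varphi^*\le\frac{32}{(k-3)(s-r-2)}$.*

The proof adapts the idea of Degenne's (2023) threshold example. Suppose that the leading solution wins about $s$ parameters, each narrowly over almost all other solutions, and needs all of them to stay ahead. If one of these roughly $ks$ near-tied pairs is in fact much better than it appears, then the runner-up is the MPB. A static rule designed with knowledge of $y$ verifies this by one pairwise comparison, while a sequential procedure must first find the pair. With equal probabilities, one such pair only creates a tie, so two are needed. This accounts for the factor of four between (i) and (ii).

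### 3.2. Procedures That Learn the Static Ratios

Let $V(y)=\max_\alpha\min_{b,\,i\ne i^b}G_{ib}$. We say that a procedure *learns the static ratios* if, under every $y\in\mathcal Y$, the distance from its vector of sampling ratios to the set
$$
\mathcal O(y)=\{\alpha:F(\alpha;y)\ge V(y)\}
$$
tends to zero in probability.

The set $\mathcal O(y)$ contains every maximizer of any objective that lies between $\min G_{ib}$ and $F$. This covers $F$ itself. It also covers the three relaxed objectives of KKS, by their Theorem 2 and Proposition 1 and because their balance weights are at least one. By their Theorems 3 and 5–7, their Algorithms 2–4 therefore learn the static ratios.

**Proposition 1.** *Let $k\ge2$ and $p_B<1/2$, with arbitrary variances.*

*(i) Every procedure that learns the static ratios has $\varphi=0$.*

*(ii) The static rule with equal allocation has $1/(kB)\le\varphi\le2/(kB)$.*

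In the configurations that prove (i), the LDR tends to zero while the relaxed optimal value targeted by Algorithm 2 of KKS stays bounded away from zero. That algorithm thus misses even its relaxed target by an unbounded factor, and learning the exact ratios instead would not restore a positive guarantee. The mechanism is related to the one Li and Wan (2026) identify in classical R&S.

## 4. A Sequential Learning Procedure

This section assumes common variances. Rescaling the outputs at each parameter changes neither $i^*$ nor $\Gamma(y)$, so we take $\lambda_{ib}=1$. Fix an integer $D\ge2$ and set
$$
L=D^2,\qquad M=576D^4,\qquad Q=(k+M^2)\left\{(L+1)B+LD(s+4D)\right\}.
$$
We require $M<k$. Let $\kappa=4$ if the probabilities are equal and $\kappa=1$ otherwise.

### 4.1. Inner-Level Screening

Each inner problem is handled by a uniform pass followed by a more accurate pass over a few survivors. Hassidim et al. (2020) use elimination of this kind to obtain the optimal constant for selecting a nearly best alternative. We also attach a score to the outcome.

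**Algorithm 1: Screen$(b,m)$**

1. Simulate every solution $m$ times at $b$, obtaining sample means $\bar Y_i$. Retain the $M$ solutions with the smallest $\bar Y_i$.
2. Make $Mm$ new replications of each retained solution, with sample means $\bar Y_i'$. The *winner* $w$ is the retained solution with the smallest $\bar Y_i'$.
3. Return $w$ and the *score*
$$
e=\min\Big\{\min_{i\text{ discarded}}(\bar Y_i-\bar Y_w),\ \ \sqrt M\min_{i\ne w\text{ retained}}(\bar Y'_i-\bar Y'_w)\Big\}.
$$

One screen uses $(k+M^2)m$ replications. Call it *$\xi$-accurate* if $|\bar Y_i-y_{ib}|\le\xi$ for all $i$ and $|\bar Y'_i-y_{ib}|\le\xi/\sqrt M$ for all retained $i$. Call $b$ *$z$-separated* if every $i\ne i^b$ has $\Delta_{ib}>z/\sqrt M$ and fewer than $M$ solutions $i\ne i^b$ have $\Delta_{ib}\le z$.

**Lemma 1.** *Screen$(b,m)$ has the following properties.*

*(i) For every $j$, $\ \mathrm P(w=j)\le2^k\exp\left\{-\dfrac{m\Delta_{jb}^2}{2(1+3/M)}\right\}$.*

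*(ii) If the screen is $\xi$-accurate and $b$ is $z$-separated with $z\ge2\xi$, then $w=i^b$ and $e>z-2\xi$.*

*(iii) If the screen is $\xi$-accurate and $e>4\xi$, then $w=i^b$ and $b$ is $2\xi$-separated.*

The next lemma connects these properties to the exact rate $\Gamma=\Gamma(y)$. It uses the following quantities, which appear only in the analysis:
$$
\xi=\sqrt{32D^3\Gamma},\qquad\gamma=8(1-1/D)\Gamma,\qquad E=\{b:i^b=i^*\text{ and }b\text{ is }6\xi\text{-separated}\}. \tag{3}
$$

**Lemma 2.** *Let $j\ne i^*$ and let $S$ be a set of parameters.*

*(i) If $\pi(S)\ge\pi(E)$, then some $b\in S$ has $\Delta_{jb}^2\ge\gamma$. In particular, $\pi(E)>0$.*

*(ii) If $\pi(S)>\pi(E)$, then $\sum_{b\in S}\Delta_{jb}^2\ge\kappa\gamma$.*

In words, the parameters that the MPB wins clearly already suffice to elect it. A rival can overtake them only by claiming parameters at which it is far from optimal.

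### 4.2. Outer-Level Allocation

Algorithm 2 assigns each parameter a tentative winner and then retests these assignments in $L$ rounds. Most of each round goes to about $s$ parameters held by the two leading solutions. Repeatedly checking the evidence for a candidate answer resembles the certificate arguments of decision tree complexity (Buhrman and de Wolf 2002). The difficulty here is that the accuracy required, which depends on $\Gamma$, is unknown. The algorithm therefore uses only the order of the scores.

**Algorithm 2: Sequential selection of the MPB with budget $n\ge Q$**

1. Let $m=\lfloor n/Q\rfloor$. Run Screen$(b,m)$ for every $b$, and record the winner $w_b$ and score $e_b$. List the parameters by decreasing score. The list and the $w_b$ never change. Declare all parameters *active*.
2. For $t=1,\dots,L$:
   - (a) Let $S_i$ be the set of active parameters with $w_b=i$, in list order. Rank the solutions by decreasing $\pi(S_i)$. Break a tie in favor of the solution whose last parameter comes earlier in the list, and arbitrarily among empty sets. Let $j_1$ and $j_2$ be the first two solutions.
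   - (b) Let $A_2=S_{j_2}$. Let $A_1$ be the shortest initial segment of $S_{j_1}$ with $\pi(A_1)>\pi(A_2)$, or $A_1=S_{j_1}$ if there is none.
   - (c) Find the shortest initial segment $P$ of the list, possibly empty, for which $A_1\cup(A_2\setminus P)$ or $A_2\cup(A_1\setminus P)$ has at most $s+4D$ elements. Let $\Phi_t$ be such a set.
   - (d) Run Screen$(b,Dm)$ for each $b\in\Phi_t$ and Screen$(b,m)$ for every other active $b$, using new replications. Deactivate each $b$ whose new winner differs from $w_b$.
3. Rank the solutions once more as in Step 2(a), and return the first.

Step 2(c) is well defined. Since $\pi(A_2)\le1/2$, we have $|A_2|\le s$, so the whole list is a feasible choice of $P$. The algorithm uses at most $Qm\le n$ replications.

**Theorem 3.** *There is a constant $K$, depending only on $k$, $B$, and $D$, such that for all probabilities, all $y\in\mathcal Y$, and all $n\ge Q$, Algorithm 2 satisfies*
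$$
\mathrm{PFS}_n(y)\le K\exp\left\{-\Big\lfloor\frac nQ\Big\rfloor\,\frac{4\kappa(D-1)(D^2-D-1)}{1+3/M}\,\Gamma(y)\right\}. \tag{4}
$$
*For sufficiently large $k$ and $B$, the choice $D=\lfloor\min\{k^{1/9},B^{1/2}\}\rfloor$ gives*
$$
\varphi\ge\frac{4\kappa}{ks}\left(1-O\big(k^{-1/9}+B^{-1/2}\big)\right),
$$
*with an absolute implied constant.*

Theorem 3 needs no condition on $r$.

## 5. Conclusions

We determined the fraction of the exact optimal static LDR that a sequential procedure can guarantee for the MPB, and constructed a procedure that attains it to leading order. The fraction has order $1/(kB)$, and procedures that learn the static ratios guarantee none of it.

The leading constants are established as $k,B\to\infty$, for common variances and for equal or pairwise distinct probabilities. In the other cases of Theorem 1, we determine only the order. The tuning constants of Algorithm 2 were chosen to simplify the proof, and we make no claim about its performance at moderate problem sizes. Our criterion is a worst case over configurations, so the results are compatible with the good empirical performance reported by KKS.

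---

# Electronic Companion

## EC.1. Proofs of Results in Section 3

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest $\lambda_{ib}$, and let $N^n_{ib}$ be the number of replications made at $(i,b)$ with budget $n$. We use a standard change of measure; see Degenne (2023, Theorem 3).

**Lemma EC.1.** *Suppose that $\mathrm{PFS}_n(x)\to0$ for some $x\in\mathcal Y$, and let $\omega$ be a limit point of $(\mathrm E_x[N^n_{ib}]/n)_{i,b}$. For every $y\in\mathcal Y$ whose MPB differs from that of $x$,*
$$
\mathrm{LDR}(y)\le\sum_{i,b}\omega_{ib}\frac{(x_{ib}-y_{ib})^2}{2\lambda_{ib}^2}.
$$

*Proof.* Let $\mathcal E$ be the event that the procedure returns the MPB of $x$. By Lemma 1 of Kaufmann et al. (2016), the sum $\sum_{i,b}\mathrm E_x[N^n_{ib}](x_{ib}-y_{ib})^2/(2\lambda_{ib}^2)$ is at least the binary relative entropy between $\mathrm P_x(\mathcal E)$ and $\mathrm P_y(\mathcal E)$. The latter is at least $\mathrm P_x(\mathcal E)\log(1/\mathrm P_y(\mathcal E))-\log2$. We have $\mathrm P_x(\mathcal E)\to1$ and $\mathrm P_y(\mathcal E)\le\mathrm{PFS}_n(y)$. Divide by $n$ and take the limit along the subsequence defining $\omega$. ∎

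A procedure with $\varphi>0$ has $\mathrm{PFS}_n(x)\to0$ for all $x\in\mathcal Y$. We may therefore assume this whenever we bound $\varphi$ from above.

**Proof of Theorem 2.**

*Step 1. A partition of the parameters.* Let $T_1=\{s+2,\dots,B\}$ and $d=\pi(\{1,\dots,s+1\})-\pi(T_1)$. The definition of $s$ gives $0<d\le2p_{s+1}$. Let $u\ge0$ be the largest integer with $p_1+\dots+p_u<d$, so that $u\le r-1$. Define
$$
T_3=\{1,\dots,u\},\qquad T_2=\{u+1,\dots,s+1\},\qquad U=\{u+3,\dots,s+1\}\subset T_2 .
$$
Then $f:=|U|=s-u-1\ge s-r\ge2$. By the maximality of $u$,
$$
0<\pi(T_2)-\pi(T_1)\le p_{u+1}. \tag{EC.1}
$$
Hence $\pi(T_1)\ge p_{u+2}+\dots+p_{s+1}$. This sum exceeds $\pi(U)$. It also exceeds $\pi(T_3)$, because it has $s-u>u$ terms and the probabilities are nondecreasing. Thus
$$
\pi(U)<\pi(T_1),\qquad\pi(T_3)<\pi(T_1). \tag{EC.2}
$$

*Step 2. A reference configuration.* Call $(i,b)$ *admissible* if $i\ge4$, $b\in U$, and $\lambda_{ib}\ge\lambda_{2b}$. With common variances, all $(k-3)f$ pairs with $i\ge4$ and $b\in U$ are admissible. In general, each is admissible with probability at least $1/2$ under a uniformly random relabeling of the solutions. We fix a labeling with at least $(k-3)f/2$ admissible pairs.

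Let $0<\varepsilon<1/k$, and choose $H\ge1$ with $\varepsilon H^2\ge4kB\lambda_{\max}^2$. Define $x$ as follows:

- $x_{jb}=0$ for $j\in\{1,2,3\}$ and $b\in T_j$;
- $x_{ib}=i\varepsilon$ for $i\ge4$ and $b\in U$;
- $x_{ib}=H+i$ for all other pairs.

Solution $j$ is optimal on $T_j$. By (EC.1) and (EC.2), $x\in\mathcal Y$ and its MPB is solution 2. Let $\omega$ be as in Lemma EC.1. Its entries sum to at most one.

*Step 3. An alternative configuration.* Let $q=1$ in case (ii) and $q=2$ in cases (i) and (iii). We choose $q$ admissible pairs at distinct parameters, and write $\bar\omega$ for the sum of their $\omega_{ib}$.

With common variances, take the admissible pair with the smallest $\omega_{ib}$ at each $b\in U$, and keep the $q$ smallest of these. Then $\bar\omega\le q/\{(k-3)f\}$.

In case (iii), take the admissible pair with the smallest $\omega_{ib}$, and then the one with the smallest $\omega_{ib}$ at another parameter. Each choice is made among at least $(k-3)(f-2)/2$ pairs, so $\bar\omega\le4/\{(k-3)(f-2)\}$.

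Obtain $y$ from $x$ by setting $y_{ib}=-(\lambda_{ib}+\lambda_{2b})$ at each chosen pair. Consider any mapping that satisfies two conditions:

- (a) it uses only pairs whose mean is below $H$;
- (b) it assigns no altered parameter to solution 2.

Such a mapping assigns exactly $T_1$ to solution 1, exactly $T_3$ to solution 3, and a subset of $U$ to each $i\ge4$. The altered parameters have total probability greater than $p_{u+1}$, either because $q=2$ or because the probabilities are distinct. By (EC.1) and (EC.2), solution 1 therefore receives strictly more probability than any other solution. The mapping of conditional optima under $y$ satisfies (a) and (b). Hence $y\in\mathcal Y$, its MPB is solution 1, and every false mapping violates (a) or (b).

*Step 4. Comparison of the rates.* Spread a fraction $\varepsilon$ of the budget equally over all pairs. Give a further $(1-\varepsilon)/q$ to each altered parameter, split between the chosen solution and solution 2 in proportion to their standard deviations.

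Every conditional optimum under $y$ has mean at most zero. By (2), a violation of (a) contributes at least $\varepsilon H^2/(4kB\lambda_{\max}^2)\ge1$ to the sum in (1). A violation of (b) contributes at least $(1-\varepsilon)/(2q)$. Thus $\Gamma(y)\ge(1-\varepsilon)/(2q)$.

Lemma EC.1 and admissibility give $\mathrm{LDR}(y)\le\bar\omega(2+k\varepsilon/\lambda_{\min})^2/2$. Consequently,
$$
\varphi\le\frac{q\,\bar\omega\,(2+k\varepsilon/\lambda_{\min})^2}{1-\varepsilon}.
$$
Insert the bounds on $\bar\omega$, which do not depend on $\varepsilon$, and let $\varepsilon\to0$. Since $f\ge s-r$, all three claims follow. ∎

**Proof of Proposition 1.** Let $S$ be a minimal set with $\pi(S)>1/2$, fix $b_0\in S$, and let $\varepsilon>0$ be small. Define $x$ by $x_{ib}=i$ for $i\ge3$ and
$$
(x_{1b},x_{2b})=\begin{cases}(\varepsilon,0),&b=b_0,\\(1,0),&b\in S\setminus\{b_0\},\\(0,1),&b\notin S.\end{cases}
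$$
The MPB of $x$ is solution 2. By the minimality of $S$, reassigning $b_0$ to solution 1 gives a false mapping. Let $g=\varepsilon^2/\{2(\lambda_{1b_0}+\lambda_{2b_0})^2\}$. Moving the means of solutions 1 and 2 at $b_0$ to a common point, by distances proportional to their standard deviations, shows that
$$
F(\alpha;x)\le(\alpha_{1b_0}+\alpha_{2b_0})\,g. \tag{EC.3}
$$

Let $C=kB\lambda_{\max}^2/(2\lambda_{\min}^2)$. Spread a fraction $C\varepsilon^2$ of the budget equally over all pairs, and split the rest between $(1,b_0)$ and $(2,b_0)$ in proportion to their standard deviations. Then $G_{1b_0}\ge(1-C\varepsilon^2)g$. Every other suboptimal pair has a gap of at least one, and hence $G_{ib}\ge\varepsilon^2/(8\lambda_{\min}^2)\ge g$. Therefore
$$
\Gamma(x)\ge V(x)\ge(1-C\varepsilon^2)g. \tag{EC.4}
$$

(i) By (EC.3) and (EC.4), every $\alpha\in\mathcal O(x)$ gives at most $C\varepsilon^2$ in total to parameters other than $b_0$. The same holds for $\omega$ if the procedure learns the static ratios.

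Let $y$ agree with $x$, except that $(y_{1b},y_{2b})=(0,1)$ for all $b\ne b_0$. Since $p_{b_0}<1/2$, the MPB of $y$ is solution 1. Lemma EC.1 gives $\mathrm{LDR}(y)\le C\varepsilon^2/(2\lambda_{\min}^2)$.

Every false mapping for $y$ misassigns a parameter other than $b_0$, where all gaps are at least one. Equal allocation and (2) then give $\Gamma(y)\ge1/(4kB\lambda_{\max}^2)$. Letting $\varepsilon\to0$ proves $\varphi=0$.

The same lower bound holds for the relaxed optimal value targeted by Algorithm 2 of KKS. That objective has weights of at least one and omits every pair $(i^*,b)$, in particular $(1,b_0)$.

(ii) By (EC.3) and (EC.4), equal allocation has $\mathrm{LDR}(x)/\Gamma(x)\le2/\{kB(1-C\varepsilon^2)\}$. Letting $\varepsilon\to0$ gives the upper bound. The lower bound is Degenne's (2023) observation: $F$ is nondecreasing and homogeneous of degree one in $\alpha$, and equal allocation dominates $\alpha/(kB)$ for every $\alpha$ in the simplex. ∎

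**Proof of Theorem 1.** Since $s\ge\lfloor B/2\rfloor$ and $r/B\to0$, we have $r/s\to0$. Theorem 2 eventually applies and gives all the upper bounds. Theorem 3 gives the lower bounds for common variances. For equal probabilities, $4\kappa/(ks)=(32+o(1))/(kB)$. The lower bound for arbitrary variances is that of equal allocation, whose proof above uses no condition on the probabilities. ∎

## EC.2. Proofs of Results in Section 4

**Proof of Lemma 1.** (i) Fix a set $T$ of $M$ solutions containing $j$. Let $\ell$ be its member with the smallest true mean, and let $v=\Delta_{\ell b}\le\Delta_{jb}$.

If $v>0$, then $i^b\notin T$, and retaining $T$ requires $M^{-1}\sum_{i\in T}\bar Y_i-\bar Y_{i^b}\le0$. This difference is normal with mean at least $v$ and variance $(1+1/M)/m$. So $T$ is retained with probability at most $\exp\{-mv^2/(2(1+1/M))\}$. The bound is trivial if $v=0$.

Given that $T$ is retained, $w=j$ requires $\bar Y_j'\le\bar Y_\ell'$. This has probability at most $\exp\{-mM(\Delta_{jb}-v)^2/4\}$. By the Cauchy–Schwarz inequality,
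$$
\frac{v^2}{1+1/M}+\frac{(\Delta_{jb}-v)^2}{2/M}\ge\frac{\Delta_{jb}^2}{1+3/M}.
$$
Summing over at most $2^k$ sets $T$ proves (i).

(ii) Every $i$ with $\Delta_{ib}>z$ has $\bar Y_i-\bar Y_{i^b}>z-2\xi\ge0$. The set $\{i:\bar Y_i-\bar Y_{i^b}\le z-2\xi\}$ therefore contains $i^b$ and has at most $M$ members, so all its members are retained. Every retained $i\ne i^b$ has $\sqrt M(\bar Y'_i-\bar Y'_{i^b})>z-2\xi\ge0$. Thus $w=i^b$ and $e>z-2\xi$.

(iii) Every discarded $i$ has $y_{ib}-y_{wb}>2\xi$. Each of the $M-1$ retained solutions $i\ne w$ has $y_{ib}-y_{wb}>2\xi/\sqrt M$. Both claims follow. ∎

**Proof of Lemma 2.** Let $\alpha$ attain $\Gamma$, and put $a_b=\sum_i\alpha_{ib}$. We need two bounds on the costs in (1).

First, lower the mean of $j$ at $b$ by $\Delta_{jb}/2$ and raise all other means at $b$ by $\Delta_{jb}/2$. This is feasible for $\widetilde G_{jb}$, so $\widetilde G_{jb}\le a_b\Delta_{jb}^2/8$.

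Second, suppose $b$ is not $6\xi$-separated. Either some $i\ne i^b$ has $\Delta_{ib}\le6\xi/\sqrt M$, or at least $M$ solutions $i\ne i^b$ have $\Delta_{ib}\le6\xi$. In the latter case, one of them has $\alpha_{ib}\le a_b/M$. In both cases, lowering the mean of that solution alone gives some $i\ne i^b$ with
$$
\widetilde G_{ib}\le\frac{\alpha_{ib}\Delta_{ib}^2}{2}\le\frac{18\xi^2}{M}\,a_b=\frac{\Gamma}{D}\,a_b. \tag{EC.5}
$$

Now let $\pi(S)\ge\pi(E)$. Assign every $b\in S$ to $j$. Assign every $b\notin S\cup E$ with $i^b=i^*$ to a solution satisfying (EC.5). Assign all other parameters to their conditional optima, at zero cost. Solution $i^*$ keeps only parameters in $E$, so this mapping is false. By (1), $\Gamma\le\sum_{b\in S}a_b\Delta_{jb}^2/8+\Gamma/D$, that is,
$$
\sum_{b\in S}a_b\Delta_{jb}^2\ge\gamma. \tag{EC.6}
$$
Since $\sum_ba_b=1$, this proves (i). Applying it to $S=\emptyset$ rules out $\pi(E)=0$. It also proves (ii) when $\kappa=1$.

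Suppose the probabilities are equal and $\pi(S)>\pi(E)$. Let $z_b=\sqrt{a_b}\,\Delta_{jb}$, and let $b_1$ maximize $z_b$ over $S$. The set $S'=S\setminus\{b_1\}$ still satisfies $\pi(S')\ge\pi(E)$. Applying (EC.6) to $S'$ gives
$$
\gamma\le\sum_{b\in S'}z_b^2\le z_{b_1}\sum_{b\in S'}z_b\le\frac14\Big(\sum_{b\in S}z_b\Big)^2\le\frac14\sum_{b\in S}\Delta_{jb}^2,
$$
where the last step is the Cauchy–Schwarz inequality. ∎

Let $\mathcal G$ be the event that every screen run by Algorithm 2 is $\xi$-accurate, with $\xi$ as in (3). Put $\tau=\kappa\gamma$. For a set $S$ of parameters, define
$$
W(S)=\sum_{b\in S}\Delta_{w_bb}^2 .
$$
Let $W_t$ be the value of $W$ on the set of parameters active after round $t$, and let $W_0$ be its value on all parameters. The next lemma shows that Step 2(c) directs the budget to wrong assignments that matter.

**Lemma EC.2.** *Suppose that $\mathcal G$ occurs and Algorithm 2 returns a solution other than $i^*$. Then $W(\Phi_t)\ge\tau$ in every round $t$ with $W_{t-1}<D\tau$.*

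*Proof.* Let $R=\{b:e_b>4\xi\}$, which is an initial segment of the list. By Lemma 1(ii), $E\subseteq R$. By Lemma 1(iii), every $b\in R$ has $w_b=i^b$ and is $2\xi$-separated. By Lemma 1(ii) again, every $b\in R$ stays active. Thus $W(R)=0$, and
$$
c:=\pi(\{b\in R:w_b=i^*\})\ge\pi(E)>0.
$$

*Step 1. At any time, a solution $j$ ranked above $i^*$ has $\pi(S_j)>c$.* We have $\pi(S_j)\ge\pi(S_{i^*})\ge c$. If $\pi(S_j)=c$, then $\pi(S_{i^*})=c$, so $S_{i^*}\subseteq R$. However, $S_j\not\subseteq R$ by Lemma 2(i) and $W(R)=0$. The tie-breaking rule then ranks $i^*$ above $j$, a contradiction.

In particular, the returned solution $\hat\jmath\ne i^*$ has $\pi(S_{\hat\jmath})>c$ at the end. Since active sets only shrink, this holds at all times.

*Step 2. In round $t$, $\pi(A_h)>c$ for each $h\in\{1,2\}$ with $j_h\ne i^*$.* If $j_1\ne i^*$, then $\pi(A_2)\ge\pi(S_{i^*})\ge c$. Either $\pi(A_1)>\pi(A_2)$, or $A_1=S_{j_1}$ and Step 1 applies.

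If $j_2\ne i^*$, then either $j_2$ is ranked above $i^*$ and Step 1 applies, or $j_1=i^*$ and $\pi(A_2)\ge\pi(S_{\hat\jmath})>c$.

By Lemma 2(ii), each such $A_h$ has $W(A_h)\ge\tau$. The set $\Phi_t$ contains $A_1$ or $A_2$, so the lemma follows if $i^*\notin\{j_1,j_2\}$.

*Step 3. The case $i^*\in\{j_1,j_2\}$.* Let $I$ be the one of $A_1,A_2$ that belongs to $i^*$, and let $J$ be the other. Put $Z=\{b\in J:\Delta_{w_bb}^2\ge\gamma\}$. Since $|Z|\gamma\le W_{t-1}<4D\gamma$, we have $|Z|\le4D-1$. By Lemma 2(i), $\pi(J\setminus Z)<\pi(E)\le c$.

We claim that deleting at most one parameter from $I\setminus R$ leaves probability at most $1/2-c$.

- If $I=A_2=S_{i^*}$, then $\pi(I\setminus R)=\pi(A_2)-c\le1/2-c$.
- If $I=A_1$, then $I$ is an initial segment of $S_{i^*}$ with $\pi(I)\ge\pi(A_2)>c$. So $I$ contains $S_{i^*}\cap R$, and its last element lies outside $R$. By Step 2(b) of the algorithm, deleting that element from $I\setminus R$ leaves probability at most $\pi(A_2)-c\le1/2-c$.

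It follows that deleting at most $4D$ parameters from $J\cup(I\setminus R)$ leaves probability at most $1/2$. By the definition of $s$, this set has at most $s+4D$ elements.

Hence $R$ is a feasible choice of $P$ in Step 2(c) of the algorithm, and the shortest feasible $P$ is contained in $R$. Therefore $\Phi_t\supseteq(A_1\cup A_2)\setminus P\supseteq J\setminus R$. We conclude that $W(\Phi_t)\ge W(J\setminus R)=W(J)\ge\tau$. ∎

**Proof of Theorem 3.** For each parameter $b$ screened in round $t$, let $m_{tb}\in\{m,Dm\}$ be the second argument of the screen and let $w_{tb}$ be its winner. Define
$$
X_t=\sum_{b\text{ screened in round }t}m_{tb}\,\Delta_{w_{tb}b}^2,\qquad X=\sum_{t=1}^LX_t .
$$

*Step 1. On $\mathcal G$, a false selection implies $X\ge(L-D-1)Dm\tau$.* A parameter that is still active after round $t$ has $w_{tb}=w_b$. Thus $X_t\ge mW_t$, and every round with $W_t\ge D\tau$ has $X_t\ge Dm\tau$.

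The parameters deactivated in round $t$ contribute $W_{t-1}-W_t$ to $W$. By Lemma EC.2, every round with $W_{t-1}<D\tau$ therefore has
$$
X_t\ge Dm\{\tau-(W_{t-1}-W_t)\}.
$$
Since $W_t$ is nonincreasing, at most one round is of neither kind. The decrements over rounds of the second kind sum to less than $D\tau$. Adding up gives $X\ge Dm\{(L-1)\tau-D\tau\}$.

*Step 2. Probability bounds.* Given the past, each screen has a fixed sample size of at least $m$ and uses new replications. The normal tail bound gives
$$
\mathrm P(\mathcal G^c)\le2(k+M)(L+1)B\,e^{-m\xi^2/2}\le4k(L+1)B\,e^{-16D^3\Gamma m}.
$$

Let $\beta=1/\{2(1+3/M)\}$. By Lemma 1(i), the conditional expectation of $\exp(\beta m_{tb}\Delta_{w_{tb}b}^2)$ given all earlier screens is at most $k2^k$. The rounds contain at most $LB$ screens, so $\mathrm E[e^{\beta X}]\le(k2^k)^{LB}$. By Markov's inequality,
$$
\mathrm P\{X\ge(L-D-1)Dm\tau\}\le(k2^k)^{LB}e^{-\beta(L-D-1)Dm\tau}.
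$$
The exponent satisfies
$$
\beta(L-D-1)D\tau=\frac{4\kappa(D-1)(D^2-D-1)}{1+3/M}\,\Gamma\le16D^3\Gamma .
$$
Together with Step 1, this proves (4) with $K=4k(L+1)B+(k2^k)^{LB}$.

*Step 3. The guarantee.* We can write
$$
Q=ksD^3\Big(1+\frac{M^2}{k}\Big)\Big(1+\frac{4D}{s}+\frac{(D^2+1)B}{D^3s}\Big).
$$
Since $s\ge B/3$ for $B\ge2$, (4) yields
$$
\varphi\ge\frac{4\kappa}{ks}\left(1-O\Big(\frac1D+\frac DB+\frac{D^8}{k}\Big)\right).
$$
The choice $D=\lfloor\min\{k^{1/9},B^{1/2}\}\rfloor$ satisfies $D\ge2$ and $M<k$ for sufficiently large $k$ and $B$. It makes the error term $O(k^{-1/9}+B^{-1/2})$. ∎
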